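\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for Boundedness under Treatment\\
in a Delayed HIV Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether treatment can make the infection unbounded in the delayed
HIV control system of Rocha, Silva and Torres, whose solutions are bounded
under every constant dose. We prove that it can if and only if the basic
reproduction number is at least a threshold $R_c>2$, which depends only on
the incubation delay and on the death rates of uninfected and infected
cells. The threshold is computed exactly for delays up to an explicit
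value, and is enclosed between explicit bounds for all delays. For the
published parameter values with infection rate $0.5$, unbounded infection
is possible exactly when the delay is at least $\tau_c\approx0.86$ days.
The cause is a loss of cell balance in the equations, and the optimal
control problem exploits it: for the same parameters and a delay of ten
days, the optimal payoff on long horizons exceeds that of an uninfected,
untreated individual.
\end{abstract}

\noindent\textbf{MOS subject classification:} 34K12; 34K35; 49K21; 92C50.

% ----------------------

\section{Introduction}

Delay equations are a standard description of HIV infection within a host,
and a drug usually enters them as a time-dependent factor in the infection
rate (see, e.g., \cite{AHT,Herz,RSTM}). This work concerns the control
system that Rocha, Silva and Torres \cite{RST} built on the model of
\cite{CRS}. Its variables are the uninfected $CD4^+$ T cells $x$, the
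infected cells $y$ and the CTL effectors $z$. The positive parameters are
the supply $\lambda$ of uninfected cells, the infection rate $\beta$, the
killing rate $p$, the CTL activation rate $c$, and the respective death
rates $d$, $a$, $h$. With incubation delay $\tau>0$, pharmacological delay
$\xi\geq0$ and dose $u(t)\in[0,1]$, the system reads
\begin{equation}
\label{eq:sys}
\begin{cases}
\dot x(t)=\lambda-dx(t)-w(t)\beta x(t)y(t),\\
\dot y(t)=w(t)\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t),
\end{cases}
\qquad w(t)=1-u(t-\xi).
\end{equation}

If the dose is constant, then the infection terms cancel in
$x(t-\tau)+y(t)$, and $\limsup_{t\to\infty}y\leq\lambda/\min\{a,d\}$. A
variable dose destroys this cancellation: a cohort of cells leaves $x$ with
the factor $w(t-\tau)$ and enters $y$ with the factor $w(t)$. On the other
hand, the drug only ever lowers the infection rate, and a large infection
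both exhausts its target cells and stimulates the CTL response. This
suggests a question: \emph{can treatment alone drive the infection to
infinity?}

The stability analysis of \cite{RST} is for the untreated model, and the
control problem there has a fixed finite horizon. The same placement of the
control is used in \cite{AHT,RSTM} for models with free virus. In
\cite[Theorem~5]{AHT}, controlled solutions are stated to be bounded for
all $t\geq0$, by analogy with the untreated case (see
Remark~\ref{rem:virus}). It is known that treatment interruptions can
excite large oscillations by parametric resonance \cite{BB}. Periodic
therapies have also been studied through the linearization at the
infection-free equilibrium, without delay in \cite{DL} and with delay in
\cite{BPSW}, where the dosing period resonates with the delay. Our question
concerns the opposite regime, in which $y$ is large, and all measurable
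controls. We know of no earlier result on it.

We define a threshold $R_c$ by means of a scalar linear equation
(Section~\ref{sec:model}). We bound $R_c$ for any delay, show that its
infimum over all parameters is $2$, and find its exact value for short
delays (Section~\ref{sec:threshold}). We then answer the question: with
$R_0=\beta\lambda/(ad)$, all treatments give bounded solutions if
$R_0<R_c$, while for $R_0\geq R_c$ every infection can be made unbounded,
whatever the strength of the CTL response (Section~\ref{sec:bounded}). The
effect on the optimal control problem of \cite{RST} is studied in
Section~\ref{sec:OC}. Section~\ref{sec:numerical} evaluates the results at
the parameter values of \cite{RST}, and Section~\ref{sec:conc} lists some
open questions.

% ----------------------

\section{Control system and comparison equation}
\label{sec:model}

The initial data consist of continuous nonnegative functions $x$, $y$ on
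$[-\tau,0]$, a value $z(0)\geq0$, and a constant dose on $[-\xi,0)$. A
control is a measurable function $u:[0,\infty)\to[0,1]$. Thus $w$ can be
chosen freely from time $\xi$ on. We write
\[
\bar x=\frac{\lambda}{d},\qquad R_0=\frac{\beta\bar x}{a},\qquad
\varphi(s)=1-e^{-ds},\qquad
I(D,\ell)=\int_{\max\{D-\ell,0\}}^{D}\varphi(s)\dd s .
\]
Solutions are nonnegative, $y(0)>0$ implies $y(t)>0$ for $t\geq0$, and
\begin{equation}
\label{eq:x}
x(t+s)\leq\bar x\varphi(s)+x(t)e^{-ds},
\quad\text{with equality if $w=0$ on $(t,t+s)$.}
\end{equation}
In particular, $x$ is bounded and $\limsup x\leq\bar x$. Whenever
$x(t)\leq X$, we also have
\begin{equation}
\label{eq:yz}
\frac{\mathrm{d}}{\mathrm{d}t}\Bigl(y+\frac{pz}{cX}\Bigr)
\leq w(t)\beta x(t-\tau)y(t-\tau)-ay-h\,\frac{pz}{cX}.
\end{equation}
Hence solutions exist for all $t\geq0$, and $z$ is bounded if $y$ is.

When $y$ is large, one expects $x$ to collapse as soon as the drug is
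withdrawn, and to be close to $\bar x\varphi(s)$ after $s$ days of full
treatment. This motivates the following definitions. A \emph{schedule} is a
closed set $S\subset[0,\infty)$ with $0\in S$, representing the drug-free
times. Its \emph{gaps} are the components of $[0,\infty)\setminus S$. Put
\[
\alpha(t)=t-\max(S\cap[0,t]),\qquad
k_S(t)=\begin{cases}
0,&0\leq t<\tau,\\
\ind_S(t)\,\varphi(\alpha(t-\tau)),&t\geq\tau .
\end{cases}
\]
For $R>0$, let $Y_{S,R}$ be the solution of
\begin{equation}
\label{eq:Y}
\dot Y(t)=aR\,k_S(t)Y(t-\tau)-aY(t),\qquad Y(0)=1 .
\end{equation}
As is usual for switched linear systems \cite{Liberzon}, we take the worst
case over all switching signals:
\[
R_c=R_c(\tau)=\sup\Bigl\{R>0:\ \sup_{S}\,\sup_{t\geq0}
Y_{S,R}(t)<\infty\Bigr\}.
\]
This number depends only on $a$, $d$ and $\tau$. We shall often use the
comparison principle for scalar linear delay inequalities with a
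nonnegative delayed coefficient, which follows by the method of steps. In
particular, $Y_{S,R}$ is nondecreasing in $R$.

% ----------------------

\section{The threshold $R_c$}
\label{sec:threshold}

\subsection{Bounds for any time delay $\tau$}

\begin{theorem}
\label{thm:bounds}
(i) For every $\tau>0$,
\begin{equation}
\label{eq:bounds}
2\sqrt{\Bigl(1+\frac ad\Bigr)\Bigl(1+\frac{2a}{d}\Bigr)}
\ \leq\ R_c(\tau)\ \leq\
\inf_{L>0}\frac{e^{aL}-e^{-a\tau}}{a\,I(L,\tau)} .
\end{equation}
(ii) The infimum of $R_c$ over all $a,d,\tau>0$ is $2$.
\end{theorem}

\begin{proof}
(i) Consider the periodic schedule in which a gap of length $L$ is followed
by a drug-free interval of length $\tau$. Integrating \eqref{eq:Y}, we see
that each period multiplies $Y$ by
\begin{equation}
\label{eq:M}
M_R(L)=e^{-a(L+\tau)}+aR\,e^{-aL}I(L,\tau).
\end{equation}
If $M_R(L)>1$, then $Y$ is unbounded. This gives the upper bound.

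Now let $S$ be arbitrary. Off $S$ we have $(Y^2)'=-2aY^2$, and on
$[0,\tau)$ we have $(Y^2)'\leq0$. On $S\cap[\tau,\infty)$, completing the
square gives
\[
(Y^2)'(t)\leq\frac{aR^2}{2}\,\varphi(\alpha(t-\tau))^2\,Y(t-\tau)^2 .
\]
Since $\varphi(\alpha)=0$ on $S$, it follows that
\[
Y(t)^2\leq1+\int_{[0,t]\setminus S}
\Bigl(\frac{aR^2}{2}\varphi(\alpha(s))^2-2a\Bigr)Y(s)^2\dd s .
\]
A component of $[0,t]\setminus S$ with left end $g$ and length $D$
contributes
\begin{equation}
\label{eq:gapL2}
Y(g)^2\int_0^D\Bigl(\frac{aR^2}{2}\varphi(s)^2-2a\Bigr)e^{-2as}\dd s .
\end{equation}
The integrand changes sign at most once, from negative to positive. So
\eqref{eq:gapL2} is nonpositive for all $D$ if it is nonpositive for
$D=\infty$. Because
\[
\int_0^\infty\varphi(s)^2e^{-2as}\dd s=\frac{d^2}{2a(a+d)(2a+d)},
\]
this holds when $R^2d^2\leq4(a+d)(2a+d)$. In that case $Y\leq1$, which
proves the lower bound.

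(ii) The lower bound exceeds $2$. The choice $L=\tau$ gives
$R_c\leq2\sinh(a\tau)/\bigl(a(\tau-\varphi(\tau)/d)\bigr)$, which tends to
$2$ as $a\tau\to0$ and $d\tau\to\infty$.
\end{proof}

\subsection{Exact value for short time delays}

Let $\tau_1=\tau_1(a,d)$ be the positive root $\ell$ of
\begin{equation}
\label{eq:tau1}
a\Bigl(\ell+\frac{\ell}{\varphi(\ell)}-\frac1d\Bigr)
=1-e^{-2a\ell}\bigl(1+\varphi(\ell)\bigr)^{-a/d}.
\end{equation}
There is exactly one such root. Indeed, the left side divided by $\ell$
increases from $3a/2$ to $2a$, because the derivative of
$1/(1-e^{-r})-1/r$ is $r^{-2}-(2\sinh(r/2))^{-2}>0$. The right side is
concave and bounded, and vanishes at $0$ with slope $3a$. Divided by
$\ell$, it therefore decreases from $3a$ to $0$.

\begin{theorem}
\label{thm:exact}
If $0<\tau\leq\tau_1$, then
\begin{equation}
\label{eq:exact}
R_c(\tau)=\min_{L\geq\tau}\
\frac{e^{aL}-e^{-a\tau}}{a\bigl(\tau-e^{-dL}(e^{d\tau}-1)/d\bigr)} .
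\end{equation}
On $(0,\tau_1]$ the function $R_c$ is continuous and strictly decreasing,
and $R_c(\tau)\sim1/(d\tau)$ as $\tau\to0$.
\end{theorem}

\begin{proof}
Define
\[
\rho(D,\ell)=\frac{e^{a(D+\ell)}-1}{I(D,\ell)},\qquad
\rho_*=\inf\bigl\{\rho(D,\ell):0<\ell\leq\min\{D,\tau\}\bigr\}.
\]
We first show that $aRe^{a\tau}\leq\rho_*$ implies
$Y_{S,R}(t)\leq e^{a\tau}$ for all $S$ and $t$. Fix $t$. Adding
$[t,\infty)$ to $S$ does not change $Y(t)$, so we may assume that all gaps
lie in $[0,t]$. The function $Z(r)=e^{ar}Y(r)$ satisfies
$\dot Z(r)=aRe^{a\tau}k_S(r)Z(r-\tau)$. It is nondecreasing and constant on
each gap, and $\dot Z=0$ almost everywhere outside the translates $G+\tau$
of the gaps.

For a gap $G=(g,g+D)$, let $E=\{s\in(0,D):g+s+\tau\in S\}$ and $\ell=|E|$.
Then $E\subset[D-\tau,D)$, so $\ell\leq\min\{D,\tau\}$. Since $\varphi$
increases and $Z(g)\leq Z(g+\tau)$,
\[
\frac{Z(g+D+\tau)}{Z(g+\tau)}
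=1+aRe^{a\tau}\frac{Z(g)}{Z(g+\tau)}\int_E\varphi
\leq1+\rho_*I(D,\ell)\leq e^{a(D+\ell)} .
\]
As $G$ runs over the gaps, the sets $G$ and $S\cap(G+\tau)$ are pairwise
disjoint subsets of $[0,t+\tau]$. Summing the logarithms gives
$\ln Z(t)\leq a(t+\tau)$, as claimed. Thus $aR_c\geq e^{-a\tau}\rho_*$.

Next we locate $\rho_*$. It is attained, because $\rho\geq a/(d\ell)$ and
$\rho\geq(e^{aD}-1)/\tau$. Suppose that a minimizer has $\ell<\tau$, and
put $r=D-\ell$. With $D+\ell$ fixed, the derivative of $I$ with respect to
$\ell$ is $2\varphi(r)-\varphi(D)$. This is negative if $r=0$, in which
case decreasing $\ell$ would lower $\rho$. So the minimizer is an interior
point, and
\[
2\varphi(r)=\varphi(D),\qquad
aI(D,\ell)=\varphi(r)\bigl(1-e^{-a(D+\ell)}\bigr).
\]
The first equation gives $e^{dr}=1+\varphi(\ell)$, and hence
$I(D,\ell)/\varphi(r)=\ell+\ell/\varphi(\ell)-1/d$. The second then becomes
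\eqref{eq:tau1}. Thus $\tau_1=\ell<\tau$, a contradiction.

Therefore $\ell=\tau$ at the minimum, and $e^{-a\tau}\rho_*/a$ equals the
right side of \eqref{eq:exact}. The opposite inequality is in
\eqref{eq:bounds}. Continuity follows from \eqref{eq:exact}, since the
quotient tends to infinity with $L$, locally uniformly in $\tau$. Strict
monotonicity holds because $\rho_*$ is nonincreasing in $\tau$. The bound
$\rho_*\geq a/(d\tau)$ and the choice $L=\sqrt\tau$ give the asymptotic
formula.
\end{proof}

% ----------------------

\section{Boundedness under arbitrary treatment}
\label{sec:bounded}

We need two facts about \eqref{eq:Y}. The first uses a log-convexity
argument of the kind introduced by Kingman \cite{Kingman} for positive
matrices.

\begin{lemma}
\label{lem:linear}
(i) If $R<R_c$, then there are $C>0$ and $\kappa\in(0,a)$ such that
$Y_{S,R}(t)\leq Ce^{-\kappa t}$ for all $S$ and $t$.
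(ii) If $R>R_c$, then there are a schedule $S$ and a time $P\in S$ such
that $Y_{S,R}(P)\geq4$ and every gap in $[0,P]$ has length at most
$D_0=\tau+1/a$.
\end{lemma}

\begin{proof}
(i) Choose $0<R'<\min\{1,R\}$ and $R''\in(R,R_c)$, and write
$R=(R')^\theta(R'')^{1-\theta}$. By the method of steps, $Y_{S,R}(t)$ is a
polynomial in $R$ with nonnegative coefficients. H\"older's inequality
gives $Y_{S,R}\leq Y_{S,R'}^\theta Y_{S,R''}^{1-\theta}$. The last factor
is uniformly bounded. By comparison, $Y_{S,R'}(t)\leq e^{-\kappa't}$, where
$\kappa'\in(0,a)$ solves $a-\kappa'=aR'e^{\kappa'\tau}$.

(ii) Take $S$ and $P$ with $Y(P)\geq4$. Since $Y$ decreases in gaps, we may
assume $P\in S$. Suppose that a gap $(g,g+D)\subset[0,P]$ has
$\Delta=D-D_0>0$. Translate $S\cap[g+D,\infty)$ to the left by $\Delta$,
and let $\widehat Y(t)$ be the value of the new solution at time
$t-\Delta$. Then $\widehat Y=e^{a\Delta}Y$ on $[g+D-\tau,g+D]$.

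During the next $\tau$ days, the factor $\varphi(s)e^{-as}$ in the delayed
term, with $s\in[D-\tau,D)$, is replaced by
$\varphi(s-\Delta)e^{-a(s-\Delta)}$. The new factor is at least as large,
because $s-\Delta\geq1/a$ and $\varphi'(r)/\varphi(r)\leq1/r$. After that,
$Y$ and $\widehat Y$ solve the same equation. Hence
$\widehat Y(P)\geq Y(P)$. Only finitely many gaps need to be shortened in
this way.
\end{proof}

\subsection{Bounded solutions for $R_0<R_c$}

\begin{theorem}
\label{thm:bounded}
If $R_0<R_c$, then there is a constant $B$, depending only on the
parameters, such that $\limsup_{t\to\infty}(x+y+z)\leq B$ for every control
and all initial data.
\end{theorem}

\begin{proof}
Put $b=aR_0=\beta\bar x$.

\emph{Step 1: an arbitrary starting time.} Let $\Sigma\subset[0,\infty)$ be
closed, with first point $t_*$ ($t_*=\infty$ if $\Sigma$ is empty). Define
$\alpha$ from $\Sigma$ on $[t_*,\infty)$. Set $k(t)=\ind_\Sigma(t)$ for
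$t<t_*+\tau$, and $k(t)=\ind_\Sigma(t)\varphi(\alpha(t-\tau))$ afterwards.
Let $U$ solve
\[
\dot U(t)=bk(t)U(t-\tau)-aU(t),\qquad U=1\text{ on }[-\tau,0].
\]
Then $U(t)\leq e^{-at}$ for $-\tau\leq t\leq t_*$. For $s\in\Sigma$, let
$S(s)=(\Sigma\cap[s,\infty))-s$. Treating the delayed term on
$[t_*,t_*+\tau]$ as a forcing term, we obtain, for $t\geq t_*$,
\[
U(t)=e^{-at_*}Y_{S(t_*),R_0}(t-t_*)
+\int_{\Sigma\cap[t_*,\,\min\{t,t_*+\tau\}]}
bU(s-\tau)\,Y_{S(s),R_0}(t-s)\dd s .
\]
Lemma~\ref{lem:linear}(i) gives
$U(t)\leq C(1+b\tau e^{a\tau})e^{-\kappa t}$. Fix $T\geq\tau$ such that
$U\leq1/4$ on $[T-\tau,T]$ for every $\Sigma$.

\emph{Step 2: small errors.} Let $\varepsilon=e^{-3bT}/4$, and let a
measurable function $m:[0,T]\to[0,2b]$ satisfy
\begin{equation}
\label{eq:error}
\int_0^T(m-bk)_+\dd t\leq\varepsilon .
\end{equation}
Let $\bar U$ be defined like $U$, with $\max\{m,bk\}$ in place of $bk$.
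Then $\bar U\leq e^{2bT}$ on $[0,T]$, and Gronwall's inequality gives
$\bar U-U\leq e^{3bT}\varepsilon$. Thus $\bar U\leq1/2$ on $[T-\tau,T]$.

\emph{Step 3: the nonlinear system.} Choose $\delta\in(0,\bar x]$, and then
$K>0$, so that
\[
\beta\delta T\leq\frac\varepsilon2,\qquad
\frac{2b(2\bar x+\lambda T)}{\beta\delta K}\leq\frac\varepsilon2 .
\]
Take any solution, and move the origin of time to any instant so late that
$x\leq\bar x+\delta$ on $[-\tau,\infty)$. Put
\[
\Sigma=\{t\geq0:x(t)\leq\delta\},\quad \eta=(y-K)_+,\quad
\widetilde w=w\ind_{\{y>K\}},\quad m(t)=\beta\widetilde w(t)x(t-\tau).
\]
Then $0\leq m\leq2b\widetilde w$ and, almost everywhere,
\[
\dot\eta(t)\leq m(t)\eta(t-\tau)-a\eta(t)+2bK .
\]
On $\Sigma$, the bounds \eqref{eq:x} and $x\leq\bar x+\delta$ give
$m\leq bk+\beta\delta$. Off $\Sigma$, the first equation of \eqref{eq:sys}
gives
\[
\beta\delta K\int_{[0,T]\setminus\Sigma}\widetilde w\dd t
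\leq\int_0^Tw\beta xy\dd t\leq2\bar x+\lambda T .
\]
So \eqref{eq:error} holds, and by comparison
\[
\max_{[T-\tau,T]}\eta\leq\frac12\max_{[-\tau,0]}\eta+2bKTe^{2bT}.
\]
Iterating, we find $\limsup y\leq K+4bKTe^{2bT}$. Finally,
\eqref{eq:yz} with $X=2\bar x$ bounds $\limsup z$.
\end{proof}

\subsection{Unbounded solutions for $R_0\geq R_c$}

\begin{theorem}
\label{thm:unbounded}
Assume that $y(0)>0$.
(i) If $R_0>R_c$ and $z(0)=0$, then a periodic control with values in
$\{0,1\}$ makes $y$ grow exponentially.
(ii) If $R_0\geq R_c$, then for every $z(0)\geq0$ there is a control with
values in $\{0,1\}$ such that $\limsup_{t\to\infty}y(t)=\infty$.
\end{theorem}

\begin{proof}
Let $\theta\geq1$ satisfy $\theta R_0>R_c$, and take $S$ and $P$ from
Lemma~\ref{lem:linear}(ii) with $R=\theta R_0$. A \emph{block} starting at
$t_0$ is the choice $w(t_0+t)=\ind_S(t)$, $0\leq t<P$. Suppose that
\begin{equation}
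\label{eq:xlow}
x(t_0+t)\geq\theta\bar x\varphi(\alpha(t)),\qquad0\leq t\leq P .
\end{equation}
Then $y(t_0+t)\exp\bigl(p\int_{t_0}^{t_0+t}z\bigr)$ is a supersolution of
\eqref{eq:Y}, and so
\begin{equation}
\label{eq:block}
y(t_0+P)\geq4y(t_0)\exp\Bigl(-p\int_{t_0}^{t_0+P}z\dd t\Bigr).
\end{equation}

(i) Take $\theta=1$. Then \eqref{eq:xlow} follows from \eqref{eq:x}, and
$z\equiv0$. Each repetition of the block multiplies $y$ by at least $4$.

(ii) It is enough to show that, for each $N>0$, any state with $y>0$ can be
steered to one with $y=N$ in a finite time not less than $\tau$. These
controls can then be concatenated for $N=1,2,\dots$.

Fix $N$, and define $\epsilon>0$ by
$\bar x\varphi(\epsilon)=\lambda\varphi(\tau)/(d+\beta N)$. If $y\leq N$ on
$[t-\tau,t]$, then $\dot x\geq\lambda-(d+\beta N)x$ there, so
$x(t)\geq\bar x\varphi(\epsilon)$. Take
$\theta=\varphi(D_0+\epsilon)/\varphi(D_0)>1$. If $y\leq N$ during a block
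and the preceding $\tau$ days, then \eqref{eq:x} gives
$x(t_0+t)\geq\bar x\varphi(\alpha(t)+\epsilon)$. The ratio
$\varphi(r+\epsilon)/\varphi(r)$ decreases in $r$, and $\alpha\leq D_0$ on
$[0,P]$. So \eqref{eq:xlow} and \eqref{eq:block} hold for such a block.

Let $X$ be an upper bound for $x$ that is valid under all controls, and put
\[
z_*=\frac{\ln2}{pP},\qquad A=PN(1+4e^{aP}).
\]
Under $w=0$, first $y$ and then $z$ tend to zero. Keep $w=0$ until $y<N$
has held for $\tau$ days and $z<z_*e^{-cXA}$. Restart the clock, and repeat
the block until the first time $t_1$ at which $y=N$ or $z=z_*$. By
\eqref{eq:block}, each complete block at least doubles $y$, so
$t_1<\infty$.

If there are $n$ complete blocks, then $y(jP)\leq2^{j-n}N$ for
$j\leq n$. Also $y\leq2e^{aP}y(jP)$ on $[(j-1)P,jP]$, because
$\dot y\geq-(a+pz_*)y$. Hence $\int_0^{t_1}y\leq A$, and
$z(t_1)\leq z(0)e^{cXA}<z_*$. Therefore $y(t_1)=N$.
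\end{proof}

\begin{corollary}
\label{cor:delay}
Suppose that $R_0\geq R_*:=\inf_{L>0}e^{aL}/\bigl(aI(L,\tau_1)\bigr)$. Then
there is a unique $\tau_c\in(0,\tau_1]$ with $R_c(\tau_c)=R_0$, and
\eqref{eq:sys} has an unbounded solution for some control if and only if
$\tau\geq\tau_c$.
\end{corollary}

\begin{proof}
By \eqref{eq:bounds}, $R_c(\tau)\leq R_*$ for all $\tau\geq\tau_1$. Now
apply Theorems~\ref{thm:exact}, \ref{thm:bounded} and~\ref{thm:unbounded}.
\end{proof}

\begin{remark}
The CTL response does not move the threshold, but it does limit the speed of
growth. Let $z(0)>0$. The third equation gives
$c\int_0^txy=ht+\ln(z(t)/z(0))$. Integrating \eqref{eq:yz}, we find that
$y+pz/(cX)-(\beta/c)\ln z-\beta ht/c$ is bounded above. Hence
$y(t)\leq\beta ht/c+O(1)$ for every control.
\end{remark}

\begin{remark}
\label{rem:virus}
Unbounded solutions also occur in the models of \cite{AHT,RSTM}. There the
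incidence is $\beta xv$ and, when only the drug that blocks infection is
used, $\dot v=qy-\mu v$ with $q,\mu>0$. Take no CTL cells, and alternate
$\tau$ days of $w=0$ with $\tau$ days of $w=1$. In the first half of a
period, $x(s)\geq\bar x\varphi(s)$ and $v(s)\geq y(0)\chi(s)$, where
$\chi(s)=q\int_0^se^{-\mu(s-r)-ar}\dd r$. So each period multiplies $y$ by
at least $\beta\bar x\int_0^\tau e^{-a(\tau-s)}\varphi(s)\chi(s)\dd s$,
which exceeds $1$ for large $\beta$. The boundedness statement in
\cite[Theorem~5]{AHT} must therefore be read on a fixed finite horizon,
which is the setting of the control problem in that paper.
\end{remark}

\begin{remark}
\label{rem:repair}
Suppose that $w(t)$ is replaced by $w(t-\tau)$ in the second equation of
\eqref{eq:sys}, so that the drug acts on each cohort at its time of
infection, as in \cite{Herz}. Then the infection terms cancel in
$x(t-\tau)+y(t)$, and $\limsup y\leq\lambda/\min\{a,d\}$ for every control.
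We call this the \emph{balanced} system.
\end{remark}

% ----------------------

\section{Optimal control problem on long horizons}
\label{sec:OC}

The problem posed in \cite{RST} is to maximize
\[
J(u)=\int_0^{t_f}\bigl[x(t)+z(t)-u(t)\bigr]\dd t
\]
subject to \eqref{eq:sys}. Let $V(t_f)$ be the supremum. An uninfected,
untreated individual at the equilibrium $(\bar x,0,0)$ has payoff
$\bar xt_f$. One might hope that controls which amplify the infection are
irrelevant to this problem. However, a short and very large infection costs
few uninfected cells, and it triggers a large CTL burst. The burst is
rewarded by $J$, and it suppresses $y$ so deeply that a long drug-free
period can follow. We now quantify this gain.

Write $M(L)=M_{R_0}(L)$ for the multiplier \eqref{eq:M}, and put
\[
\psi(s)=\varphi(s)e^{-as},\qquad\Psi(s)=\int_0^s\psi(r)\dd r .
\]
For $R_0>1$, let $\sigma>0$ be the root of
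$\sigma+a=aR_0e^{-\sigma\tau}$. The number of cells that enter $y$ in
excess of those that leave $x$ by infection is
\[
Q(u)=\int_0^{t_f}w(t)\beta\bigl[x(t-\tau)y(t-\tau)-x(t)y(t)\bigr]\dd t .
\]

\begin{theorem}
\label{thm:OC}
Assume that $x(0)\leq\bar x$, $y(0)>0$ and $z(0)>0$.

(i) Let $L,s>0$ satisfy $M:=M(L)>1$ and
\[
\gamma:=\frac{\psi(s)}{\Psi(s)+\Psi(L)/(M-1)}<\sigma .
\]
Then
\begin{equation}
\label{eq:value}
\liminf_{t_f\to\infty}\frac{V(t_f)}{t_f}
\geq\bar x+\frac\gamma p-\frac{\sigma-\gamma}{\sigma+a}.
\end{equation}

(ii) If $c\lambda\leq ph$, then $J(u)\leq\bar xt_f+Q(u)/d+C$, with $C$
independent of $u$ and $t_f$. Under the same condition, the balanced system
satisfies $J(u)\leq\bar xt_f+C$.
\end{theorem}

\begin{proof}
We have $x\leq\bar x$ for $t\geq0$.

(i) The condition $M>1$ implies $R_0>2$ by Theorem~\ref{thm:bounds}, so
$\sigma$ is defined. Let $N$ be large. Call a time $t$ \emph{ready} if
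\[
y(t)=1/N,\qquad y\leq1\text{ on }[t-\tau,t],\qquad
n:=-\ln z(t)\in[N/2,\sigma N/\gamma].
\]
We construct a cycle that leads from one ready time to another. The symbols
$O$ and $o$ refer to $N\to\infty$ and are uniform over ready states. Define
$F$, which is of order $N$, by
\begin{equation}
\label{eq:F}
c\bar xF\Bigl(\Psi(s)+\frac{\Psi(L)}{M-1}\Bigr)=n .
\end{equation}

\emph{Step 1: amplification.} Since $M(L')\to0$ as $L'\to\infty$, there is
$L_1>L$ with $M(L_1)=1$. A \emph{round} consists of $L'\in[L,L_1]$ days
with $w=0$, followed by $\tau$ days with $w=1$. Let $x_j,y_j$ be the values
at the start of round $j$. As long as $z\leq N^{-2}$ and $y_j=O(N)$, we
claim that
\begin{equation}
\label{eq:round}
\begin{gathered}
y_{j+1}\geq\bigl(1-O(N^{-2})\bigr)M(L')y_j,\qquad
y_{j+1}=M(L')y_j+O(1),\\
\int_{\text{round }j}xy\dd t=\bar x\Psi(L')y_j+O(1).
\end{gathered}
\end{equation}
In the treated part of the round, $x=\bar x\varphi(t)+x_je^{-dt}$ and
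$y=(1+O(N^{-2}))y_je^{-at}$. In each drug-free part,
$\beta\int xy\leq\bar x+\lambda\tau$ by the first equation of
\eqref{eq:sys}. Integrating the second equation now proves
\eqref{eq:round}, with $O(1+x_jy_j)$ in place of $O(1)$. In particular,
$y_{j+1}=O(1+y_j)$.

It remains to see that $x_jy_j=O(1)$. This is clear at the ready time.
Throughout round $j$ we have $y\geq\omega y_j$ for a fixed $\omega>0$, so
\[
x_{j+1}\leq\frac{\lambda}{\beta\omega y_j}+\bar xe^{-\beta\omega\tau y_j}
=O(1/y_j).
\]
Together with $x_{j+1}\leq\bar x$, this gives $x_{j+1}y_{j+1}=O(1)$ and
proves the claim.

Use rounds with $L'=L$ until $y_j\geq\sqrt N$ for the first time. This
takes $O(\ln N)$ rounds, and both $y_j$ and the accumulated $\int xy$ are
$O(\sqrt N)$. Let $i=\lfloor\log_M(F/y_j)\rfloor$, and choose
$L'\in[L,L_1]$ with $M(L')M^iy_j=F$. Perform one round with this $L'$, and
then $i$ rounds with $L'=L$. Since $M^i=O(\sqrt N)$, summing
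\eqref{eq:round} gives, at the end of Step 1,
\[
y=F+O(\sqrt N),\qquad x=O(1/N),\qquad
\int xy\dd t=\frac{\bar xF\Psi(L)}{M-1}+O(\sqrt N).
\]
By \eqref{eq:F} and the third equation of \eqref{eq:sys},
\begin{equation}
\label{eq:lnz}
\ln z=-c\bar xF\Psi(s)+O(\sqrt N)
\end{equation}
at that time. The same estimates bound $\ln z$ from above by the right side
of \eqref{eq:lnz} up to any first time at which $z=N^{-2}$. So no such time
occurs in Step 1 when $N$ is large.

\emph{Step 2: the CTL burst.} Restart the clock and put $w=0$ on
$[0,\sqrt N]$. Then $x(t)=\bar x\varphi(t)+o(1)$ and
$y(t)\leq y(0)e^{-at}$, while $z=O(N)$ by \eqref{eq:yz}. For fixed $t<s$,
it follows from \eqref{eq:lnz} that
\[
\ln z\leq-c\bar xF\bigl(\Psi(s)-\Psi(t)\bigr)+o(N)\quad\text{on }[0,t].
\]
Therefore $y(t)/F\to e^{-at}$ for $t<s$, and
$\int_0^sxy=\bar xF\Psi(s)+o(N)$. For fixed $t>s$, the bound
$\ln z(t)\leq o(N)$ and \eqref{eq:lnz} now force $\int_s^txy=o(N)$. Since
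$y$ decreases and $x\geq\bar x\varphi(s)$ on $[s,t]$, we get $y(t)/F\to0$.

We have $pyz=-\dot y-ay$. So the measure $F^{-1}pyz\dd t$ on $[0,\sqrt N]$
has total mass tending to $e^{-as}$, and its mass outside any neighbourhood
of $s$ tends to zero. Uniformly for $T\in[\sqrt N-\tau,\sqrt N]$, this
gives
\[
c\int_0^Txyz\dd t=\frac cp\,\bar xF\psi(s)+o(N)=\frac{\gamma n}{p}+o(N).
\]
Moreover $z(T)=o(1)$, because $\dot z+hz=O(N^2e^{-at})$. Integrating the
equations for $z$ and $\ln y$, we obtain
\begin{equation}
\label{eq:burst}
\int_0^Tz\dd t=\frac{\gamma n}{ph}+o(N),\qquad
\ln y(T)=-\frac{\gamma n}{h}+o(N),\qquad x(T)=\bar x-o(1).
\end{equation}
The first relation shows that $z\geq1$ at some time. As $\dot z\geq-hz$, we
also have $\ln z(\sqrt N)=o(N)$.

\emph{Step 3: rest.} Keep $w=0$ for a further time
\[
t_1=\frac{\sigma N-\gamma n}{h(\sigma+a)}\geq0,
\]
and then put $w=1$ until $y=1/N$. Throughout this step $y\leq1/N$, so
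$z=o(1)$ and $x=\bar x-o(1)$. During the last $\tau$ treated days,
$\ln y=-(\gamma n/h+at_1)+o(N)$. Afterwards,
\[
\bigl(aR_0-o(1)\bigr)y(t-\tau)-\bigl(a+o(1)\bigr)y(t)
\leq\dot y(t)\leq aR_0y(t-\tau)-ay(t).
\]
We compare $y$ with exponential solutions of the two bounding equations,
whose rates are $\sigma-o(1)$ and $\sigma$. This shows that the drug-free
part lasts $(\gamma n/h+at_1)/\sigma+o(N)$ days. By the choice of $t_1$,
Step 3 lasts $N/h+o(N)$ days in total. Since $\int xy=O(1)$ during this
step, it ends with $\ln z=-N+o(N)$. The final time is thus ready, with
$n=N+o(N)$.

To reach a first ready time, put $w=0$ for $\sqrt N$ days after time $\xi$.
Under this control, $y$ and $z$ are asymptotic to positive multiples of
$e^{-at}$ and $e^{-ht}$. Hence Step 3 applies with $n=0$.

Now repeat the cycle indefinitely. Each cycle lasts $N/h+o(N)$ days, and
over each one
\[
\int x\geq\frac{\bar xN}{h}-o(N),\qquad
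\int z\geq\frac{\gamma N}{ph}-o(N),\qquad
\int(1-w)=\frac{\sigma-\gamma}{\sigma+a}\,\frac Nh+o(N).
\]
For fixed $N$, the initial segment, a final incomplete cycle and the shift
by $\xi$ contribute a bounded amount to $J$. Letting first $t_f\to\infty$
and then $N\to\infty$ proves \eqref{eq:value}.

(ii) Integrating \eqref{eq:sys} over $[0,t_f]$ gives
\begin{align*}
d\int x&\leq\lambda t_f+x(0)-\int w\beta xy,\\
h\int z&\leq z(0)+c\bar x\int yz
\leq z(0)+\frac{c\bar x}{p}
\Bigl(y(0)+\int w(t)\beta x(t-\tau)y(t-\tau)\dd t\Bigr).
\end{align*}
The first claim follows, since $c\bar x/(ph)\leq1/d$. For the balanced
system, the same computation replaces $Q$ by a difference that is at most
$\int_{-\tau}^0\beta xy$.
\end{proof}

% ----------------------

\section{Numerical values}
\label{sec:numerical}

We take the values of \cite[Table~1]{RST}, with the infection rate used
there for the CTL equilibrium:
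\[
\lambda=1,\quad d=0.1,\quad a=0.2,\quad p=1,\quad c=h=0.1,\quad\beta=0.5 .
\]
Then $\bar x=10$ and $R_0=25$. All numbers below come from evaluating the
preceding formulas; no simulation is involved.

\subsection{Critical time delay}

Equation \eqref{eq:tau1} gives $\tau_1\approx2.46$ days.
Table~\ref{tab:Rc} lists some values of \eqref{eq:exact}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}\hline
Delay $\tau$ (days) & $0.5$ & $1$ & $2$\\ \hline
Minimizing $L$ (days) & $2.1$ & $2.9$ & $4.0$\\
Threshold $R_c(\tau)$ & $36.6$ & $22.7$ & $15.1$\\ \hline
\end{tabular}
\caption{The threshold for $a=0.2$ and $d=0.1$, rounded.}
\label{tab:Rc}
\end{table}

Since $\tau_1>2$, we have $R_*\leq e/(0.2\,I(5,2))<21<R_0$, so
Corollary~\ref{cor:delay} applies. Some treatment produces an unbounded
infection if and only if
\[
\tau\geq\tau_c\approx0.86\text{ days}.
\]
The delay $\tau=0.5$ of the optimal control example in \cite{RST} lies
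below $\tau_c$. The whole range of $7$ to $21$ days quoted there for the
eclipse phase lies above it. For instance, let $\tau=10$ and $z(0)=0$. By
\eqref{eq:x} and \eqref{eq:M}, ten days on the drug followed by ten days
off multiply $y$ by more than $2.5$ in every period. Every constant dose,
including no drug at all, gives $\limsup y\leq10$.

\subsection{Optimal control}

Let $\tau=10$, and take the initial values $(x,y,z)=(5,1,2)$ of
\cite{RST}. For $L=6$ and $s=2.5$,
\[
M\approx2.2818,\quad\Psi(L)\approx0.7117,\quad
\Psi(s)\approx0.2086,\quad\psi(s)\approx0.1342 .
\]
Thus $0.175<\gamma<0.176$, while $0.242<\sigma<0.243$.
Theorem~\ref{thm:OC}(i) gives, for every $\xi\geq0$,
\[
\liminf_{t_f\to\infty}\frac{V(t_f)}{t_f}
\geq10+0.175-\frac{0.068}{0.443}>10.02 .
\]
On long horizons, the optimal payoff of the infected individual therefore
exceeds the payoff $10\,t_f$ of a healthy one. Here $c\lambda=ph$, so
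Theorem~\ref{thm:OC}(ii) also applies. It shows that, for large $t_f$,
every optimal control has $Q(u)\geq0.002\,t_f$: it creates infected cells
that were never removed from $x$, at a positive mean rate. In the balanced
system, the long-run mean payoff is at most $10$.

% ----------------------

\section{Conclusion}
\label{sec:conc}

All solutions of \eqref{eq:sys} are bounded under all treatments exactly
when $R_0<R_c$. This always holds if $R_0\leq2$, and the constant $2$
cannot be increased. The threshold does not depend on the pharmacological
delay or on the CTL parameters.

The growth at and above the threshold is a property of the equations and
should not be read as a prediction about patients. It matters in practice
because optimal controls can exploit the same loss of cell balance, as they
do in the example of Section~\ref{sec:numerical}. The balanced system of
Remark~\ref{rem:repair} agrees with \eqref{eq:sys} under constant doses and
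removes the effect.

Three questions remain open: (i) the value of $R_c(\tau)$ for
$\tau>\tau_1$, where we have only bounds; (ii) the exact growth rate of
$V(t_f)$ when $R_0\geq R_c$; (iii) whether the peaks of $y$ along optimal
trajectories then tend to infinity with $t_f$.

% ----------------------

\begin{thebibliography}{99}

\bibitem{AHT}
K. Allali, S. Harroudi, D. F. M. Torres,
Analysis and optimal control of an intracellular delayed HIV model with CTL
immune response, \emph{Math. Comput. Sci.} 12 (2018), 111--127.
arXiv:1801.10048.

\bibitem{BB}
R. Breban, S. Blower,
Parametric resonance may explain virologic failure to HIV treatment
interruptions, arXiv:q-bio/0504031 (2005).

\bibitem{BPSW}
C. J. Browne, X. Pan, H. Shu, X.-S. Wang,
Resonance of periodic combination antiviral therapy and intracellular
delays in virus model, \emph{Bull. Math. Biol.} 82 (2020).

\bibitem{CRS}
R. V. Culshaw, S. Ruan, R. J. Spiteri,
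Optimal HIV treatment by maximising immune response,
\emph{J. Math. Biol.} 48 (2004), 545--562.

\bibitem{DL}
P. De Leenheer,
Within-host HIV models with periodic antiretroviral therapy,
arXiv:0801.4384 (2008).

\bibitem{Herz}
A. V. M. Herz, S. Bonhoeffer, R. M. Anderson, R. M. May, M. A. Nowak,
Viral dynamics in vivo: limitations on estimates of intracellular delay and
virus decay, \emph{Proc. Natl. Acad. Sci. USA} 93 (1996), 7247--7251.

\bibitem{Kingman}
J. F. C. Kingman,
A convexity property of positive matrices,
\emph{Quart. J. Math.} 12 (1961), 283--284.

\bibitem{Liberzon}
D. Liberzon, \emph{Switching in Systems and Control},
Birkh\"auser, Boston, 2003.

\bibitem{RST}
D. Rocha, C. J. Silva, D. F. M. Torres,
Stability and optimal control of a delayed HIV model,
\emph{Math. Methods Appl. Sci.} 41 (2018), 2251--2260. arXiv:1609.07654.

\bibitem{RSTM}
F. Rodrigues, C. J. Silva, D. F. M. Torres, H. Maurer,
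Optimal control of a delayed HIV model,
\emph{Discrete Contin. Dyn. Syst. Ser. B} 23 (2018), 443--458.
arXiv:1708.06451.

\end{thebibliography}

\end{document}
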